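\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\mathrm{Poi}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Partial Recovery from Soliton Queries: A Random Decoding Curve and a Threshold in Query Difficulty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chung, Lee and Hero found how many parity queries with Soliton-distributed weights are needed to recover all of $k$ bits by maximum likelihood decoding. We ask how many bits the same decoder knows after each answer. We determine the scaling limit of this decoding curve, jointly with the rank of the sampling matrix, whenever the query difficulty $\bar d$ tends to infinity. A transition occurs at $\bar d=\frac12\log k+O(1)$. Below it, the limit curve is deterministic and continuous. From the transition up to the ideal Soliton distribution, the curve stays random. The fraction of bits known after $k+\lambda\sqrt k$ answers converges to the location of the maximum of an explicit Gaussian process, and this location has no atoms and has support $[0,1]$. In this regime a bounded number of answers, each setting off an avalanche, uncover all but an arbitrarily small fraction of the bits.
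\end{abstract}

\section{Introduction}

In query-based data acquisition, a learner determines $k$ unknown bits from the answers to questions about them. Chung, Lee and Hero~\cite{CLH} studied a version motivated by crowdsourcing. Each worker is asked for the parity of a random subset of the bits and may decline to answer. The subsets are drawn independently, as in a Fountain code, and their mean size $\bar d$ is called the query difficulty. When the sizes follow the Soliton distribution with a cutoff $D$, one has $\bar d=\log D+O(1)$. For this design, it is shown in~\cite{CLH} that maximum likelihood (ML) decoding recovers every bit from a constant times $\max\{k,(k\log k)/\bar d\}$ answers.

A learner who receives the answers one at a time can use each bit as soon as it is determined. We call the fraction of determined bits, as a function of the number $n$ of answers, the \emph{decoding curve}. It is easy to find in two extreme cases. If each query asks for one bit, the curve is close to $1-e^{-n/k}$. If each query is a uniformly random subset, it jumps from $0$ to $1$ at $n=k+O(1)$. Our question is what it looks like for the Soliton queries of~\cite{CLH}.

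Earlier work on this curve mostly concerns the peeling decoder, for which Luby~\cite{Luby} introduced the ideal Soliton distribution ($D=k$). Darling and Norris~\cite{DN} found the fluid limit of peeling and showed that a Brownian motion decides whether it survives each isolated critical point. Their method was applied to Fountain codes in~\cite{MS,Hajek,Sanghavi}, and the fluctuations of peeling are also studied in~\cite{Maatouk}. In~\cite{KSS}, peeling with the ideal Soliton distribution is modelled by a random walk, and a bit is revealed whenever the decoder stalls.

For ML decoding, an algorithm for optimal partial recovery is given in~\cite{Bioglio}. The main analytic tool is the rank formula of Coja-Oghlan, Erg\"ur, Gao, Hetterich and Rolvien~\cite{rank}, recently applied to optimal decoding of such ensembles in~\cite{BEG}. For a fixed weight distribution with generating polynomial $\Omega$, it gives the number of redundant answers among $n=ck$ as
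\begin{equation}\label{eq:known}
k\max_{0\le t\le1}\{c\,\Omega(t)-\omega(t)\}+o(k),\qquad \omega(t)=t+(1-t)\log(1-t).
\end{equation}
The maximizer is the natural candidate for the fraction of determined bits. For the Soliton distribution, however, $\Omega\to\omega$ as $D\to\infty$. At $c=1$ every $t$ is then a maximizer, and the whole decoding curve is hidden in the error term. The closest result we know is for the sparse parity matrix~\cite{parity}. There the analogous formula has two maximizers, and the fraction of determined bits is near each of them with probability tending to $1/2$.

Our main contribution is to resolve the case in which all of $[0,1]$ is tied. For the ideal Soliton distribution, we show that the fraction of bits determined by $k+\lambda\sqrt k$ answers converges in distribution to
\begin{equation}
\argmax_{0\le t< 1}\ (1-t)\int_0^t\frac{W(s)+\lambda s}{(1-s)^2}\,ds,
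\end{equation}
where $W$ is a Brownian bridge. The number of redundant answers, divided by $\sqrt k$, converges to the maximum itself. We know of no earlier sparse random linear system for which the determined fraction was shown to have an atomless limit law. We obtain the limit for every growing cutoff $D$. We also show that the bits arrive in avalanches set off by single answers exactly when $D$ is at least of order $\sqrt k$.

The proof draws on four known ideas: the diffusion limit of peeling~\cite{DN}, revealing a few random bits to remove short linear relations~\cite{Montanari,rank}, the Maxwell construction linking iterative and ML decoding~\cite{MMU}, and the Hamilton--Jacobi approach to inference~\cite{Mourrat}. The step that gets past the $o(k)$ error in~\eqref{eq:known} is a formula for the rank after $m$ random queries are appended to an \emph{arbitrary} matrix, with an error $O(m^{13/14})$ that does not depend on $k$.

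Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the two theorems from four lemmas, which are proved in the Appendices. Section~\ref{sec:con} concludes.

\subsection{Notations}
Linear algebra is over $\mathbb F_2$, and $e_j$ is the $j$-th unit vector of length $k$. We write $z_+=\max\{z,0\}$, $\Poi(y)$ for a Poisson variable of mean $y$, and $\Rightarrow$ for convergence in distribution. The symbols $o_P$ and $O_P$ denote orders in probability. The letter $C$ is an absolute constant that may change from line to line, and a subscript shows any further dependence. Logarithms are natural.

\section{Model and Problem Statement}\label{sec:model}

The bits $X_1,\dots,X_k$ are independent and uniform. Let $3\le D\le k$. A \emph{query} is a uniformly random vector in $\mathbb F_2^k$ of weight $d$, where $d$ has the Soliton distribution
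\begin{equation}
\Omega_1=\frac1D,\qquad \Omega_d=\frac1{d(d-1)}\quad(2\le d\le D).
\end{equation}
Its answer is its inner product with $(X_1,\dots,X_k)$. The query difficulty is $\bar d=\sum_{d\le D}1/d$. The sampling matrix $A_n$ has as its rows the first $n$ terms of a sequence of independent queries.

The polynomial $\Omega(t)=\sum_d\Omega_dt^d$ increases from $0$ to $1$ on $[0,1]$, where it satisfies $\Omega''\ge1$ and $|\Omega-\omega|\le1/D$. Since $\Omega_d\le2/d^2$, we also have
\begin{equation}\label{eq:omega}
|\Omega(s)-\Omega(t)|\le C|s-t|^{1/2},\qquad \sum_d\Omega_d\min\{1,d^2/z\}\le Cz^{-1/2}\quad(z\ge1).
\end{equation}

For a matrix $B$ with $k$ columns, call coordinate $j$ \emph{determined} if $e_j$ lies in the row space of $B$. The answers fix every determined bit, and every other bit remains uniform given the answers. Define
\begin{equation}
f(B)=\frac{\#\{\text{determined coordinates}\}}k,\qquad \ell(B)=\#\{\text{rows of }B\}-\rank B .
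\end{equation}
The decoding curve is $n\mapsto f(A_n)$. The uncertainty left after $n$ answers is $k-\rank A_n=\ell(A_n)+k-n$ bits. We aim to find the joint limit of these two quantities.

Throughout, $k\to\infty$ and $D=D(k)\to\infty$. We put
\begin{equation}
N=\max\{\sqrt k,\ k/D\},\qquad n(\lambda)=\lfloor k+\lambda N\rfloor,
\end{equation}
and assume that $\sqrt k/N\to\sigma$ and $k/(DN)\to a$, which always holds along a subsequence. Thus $(\sigma,a)=(0,1)$ when $\bar d-\frac12\log k\to-\infty$, and $\sigma>0$ otherwise. When $\bar d-\frac12\log k\to+\infty$, as for the ideal Soliton distribution, $(\sigma,a)=(1,0)$.

\section{Main Results: The Decoding Curve and Its Avalanches}\label{sec:main}

Let $W$ be a standard Brownian bridge on $[0,1]$. Define
\begin{equation}
G(t)=(1-t)\int_0^t\frac{W(s)}{(1-s)^2}\,ds=\int_0^t\frac{t-s}{1-s}\,dW(s),
\end{equation}
which extends continuously by $G(1)=0$, and let
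\begin{equation}\label{eq:Phi}
\Phi_\lambda(t)=\sigma G(t)+at+\lambda\omega(t)=(1-t)\int_0^t\frac{\sigma W(s)+a+\lambda s}{(1-s)^2}\,ds .
\end{equation}
Let $T_\lambda$ be the largest maximizer of $\Phi_\lambda$ on $[0,1]$. Because $\omega$ is strictly increasing, $T_\lambda$ is nondecreasing in $\lambda$, with limits $0$ and $1$ at $-\infty$ and $+\infty$. If $\sigma=0$, the maximizer is unique and
\begin{equation}\label{eq:det}
T_\lambda=1-e^{1/\lambda}\quad(\lambda<0),\qquad T_\lambda=1\quad(\lambda\ge0).
\end{equation}
We first describe $T_\lambda$ in the other case.

\begin{prop}\label{prop:limit}
{\it Let $\sigma>0$. For each $\lambda$, the maximizer of $\Phi_\lambda$ is almost surely unique, and its law has no atoms and has support $[0,1]$. Moreover, the set $\mathcal T$ of all $t\in(0,1)$ that maximize $\Phi_\lambda(t)+\mu t$ for some real $\lambda,\mu$ almost surely has Lebesgue measure zero.}
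\end{prop}
\begin{IEEEproof}
Write $W(s)=b(s)-sb(1)$ with $b$ a Brownian motion. Fix $t\in[0,1)$. As $\delta\downarrow0$,
\[
\Phi_\lambda(t+\delta)-\Phi_\lambda(t)-\delta\Phi_\lambda'(t)=\sigma Z_\delta+O(\delta^2),\qquad Z_\delta=\int_t^{t+\delta}\frac{t+\delta-s}{1-s}\,db(s).
\]
The variable $Z_\delta$ is centered Gaussian with variance at least $\delta^3/3$. Hence $\limsup\delta^{-3/2}Z_\delta\ge1$ with positive probability, and so almost surely by Blumenthal's zero--one law. A fixed $t\in(0,1)$ therefore almost surely lies outside $\mathcal T$, and Fubini's theorem gives the last claim. Since $\Phi_\lambda'(0)=a\ge0$, the point $0$ is almost surely not a maximizer of $\Phi_\lambda$ either.

For the other endpoint, write $W(1-s)=\tilde b(s)-s\tilde b(1)$ with $\tilde b$ a Brownian motion. Then
\[
\Phi_\lambda(1-\delta)-\Phi_\lambda(1)=\sigma\tilde Z_\delta+O(\delta\log(1/\delta)),\qquad \tilde Z_\delta=\delta\int_\delta^1\tilde b(s)s^{-2}ds .
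\]
The variance of $\tilde Z_\delta$ is at least $\delta(1-\delta)^2$, and $\limsup\delta^{-1/2}\tilde Z_\delta$ depends only on the germ of $\tilde b$ at $0$. The same argument excludes $t=1$. So there are no atoms.

A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely does not attain its supremum twice~\cite[Lemma 2.6]{KP}. This applies on $[0,1)$, because for $s<t<1$ the increment $G(t)-G(s)$ is the integral of a nonconstant function against $dW$. Uniqueness follows.

Finally, let $\psi$ be a smooth bump supported in a given open subinterval of $(0,1)$. Adding $\psi+(1-t)\psi'$ to $W$ adds $\psi$ to $G$, and it preserves null sets by the Cameron--Martin theorem. If the bump is tall enough, the shifted process has its maximizer in the subinterval with positive probability. Hence so does $\Phi_\lambda$.
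\end{IEEEproof}

\begin{thm}\label{thm:main}
{\it Jointly for any finite set of real values of $\lambda$,
\begin{equation}
\left(f(A_{n(\lambda)}),\ \frac{k-\rank A_{n(\lambda)}}N\right)\ \Rightarrow\ \left(T_\lambda,\ \max_{0\le t\le1}\Phi_\lambda(t)-\lambda\right).
\end{equation}}
\end{thm}

For example, the $k\times k$ ideal Soliton matrix has nullity asymptotically distributed as $\sqrt k\max G$, and the fraction of bits it determines is asymptotically distributed as $\argmax G$.

Theorem~\ref{thm:main} gives the sample complexity of recovering a fraction $\alpha\in(0,1)$ of the bits to second order. If $\sigma=0$, then by~\eqref{eq:det} the number of answers needed is
\[
k-(1+o_P(1))\frac{k}{D\log(1/(1-\alpha))}.
\]
If $\sigma>0$, the second-order term is random. The probability that $n(\lambda)$ answers suffice tends to $\Pr(T_\lambda\ge\alpha)$, which lies strictly between $0$ and $1$ for every $\lambda$ and $\alpha$.

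When $\sigma>0$, the values of $T_\lambda$ are confined to a null set, so the limit curve moves by jumps. These are analogous to the shocks of the Burgers equation with Brownian initial data~\cite{Sinai,Bertoin}. Theorem~\ref{thm:main} says only that a jump takes $o(\sqrt k)$ answers. The next theorem reduces this to a constant. Let $S_K$ be the sum of the $K$ largest increments $f(A_n)-f(A_{n-1})$, $n\ge1$.

\begin{thm}\label{thm:aval}
{\it If $\sigma=0$, then $S_1\to0$ in probability. If $\sigma>0$, then
\begin{equation}
\lim_{K\to\infty}\ \liminf_{k\to\infty}\ \E S_K=1 .
\end{equation}}
\end{thm}

Thus, below the difficulty $\frac12\log k+O(1)$, no single answer uncovers a positive fraction of the bits. At or above it, with probability at least $1-\eps$, all but $\eps k$ bits become known on the arrival of one of $K(\eps)$ answers.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

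We first compute the rank at $n(\lambda_0)$ for very negative $\lambda_0$, where peeling is nearly optimal. We then add the remaining queries by a variational formula.

A \emph{pin} is a row $e_j$ with $j$ uniformly random. Rows appended to a matrix are always independent of it and of each other. For a fixed matrix $B$ and $y\ge0$, let
\begin{equation}
h_B(y)=\E\,\ell(B\text{ with }\Poi(y)\text{ pins appended}),\qquad\phi_B=h_B'.
\end{equation}
A pin is redundant exactly when its coordinate is already determined. So $\phi_B(y)$ is the expected value of $f$ after $\Poi(y)$ pins. It is nondecreasing, with $\phi_B(0)=f(B)$ and $1-e^{-y/k}\le\phi_B(y)\le1$. Hence $h_B$ is convex, and
\begin{equation}
u_B(t)=\inf_{y\ge0}\{h_B(y)-ty\}=\ell(B)-\int_0^\infty(t-\phi_B(y))_+\,dy
\end{equation}
is continuous, concave and nonincreasing on $[0,1]$. Also $h_B(y)=\max_{t\in[0,1]}\{u_B(t)+yt\}$.

The first lemma says that appending $x$ queries adds $x\Omega(t)$ inside this maximum.

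\begin{lem}\label{lem:hopf}
{\it Let $B$ be any matrix with $k$ columns. Let $2\le m\le k$ and $x,y\in[0,m]$, with $x$ an integer. If $B'$ is $B$ with $x$ queries appended, then
\begin{equation}
\E\Big|h_{B'}(y)-\max_{0\le t\le1}\{u_B(t)+x\Omega(t)+yt\}\Big|\le Cm^{13/14}.
\end{equation}}
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:hopf}.
\end{IEEEproof}

The second says that further queries can do the work of pins.

\begin{lem}\label{lem:unpin}
{\it Let $B$ be any matrix with $k$ columns, $y\ge0$, $0<\eps<1$ and $k\ge8/\eps$. Append queries to $B$ one at a time. The expected number needed to reach $f\ge\phi_B(y)-\eps$ is at most $Cy\eps^{-4}$.}
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:unpin}.
\end{IEEEproof}

The third supplies the initial condition. Random functions are given the topology of locally uniform convergence.

\begin{lem}\label{lem:base}
{\it There are finite numbers $\gamma(\lambda_0)$, $\lambda_0<0$, tending to $0$ as $\lambda_0\to-\infty$, with the following property. Let $B=A_{n(\lambda_0)}$. Then $\E\ell(B)=O(N)$. If $\hat h$ is a subsequential limit in distribution of $\mu\mapsto h_B(\mu N)/N$ and $\hat u(t)=\inf_{\mu\ge0}\{\hat h(\mu)-t\mu\}$, then $\hat h$ and $W$ can be coupled so that
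\begin{equation}
\E\sup_{0\le t<1}|\hat u(t)-\Phi_{\lambda_0}(t)|\le2\gamma(\lambda_0).
\end{equation}}
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:base}.
\end{IEEEproof}

For real $\lambda$ and $\mu\ge0$, define
\[
H_k(\lambda,\mu)=\frac1Nh_{A_{n(\lambda)}}(\mu N),\qquad H(\lambda,\mu)=\max_{0\le t\le1}\{\Phi_\lambda(t)+\mu t\}.
\]
We claim that
\begin{equation}\label{eq:field}
H_k\Rightarrow H .
\end{equation}
The function $H_k$ is $1$-Lipschitz in each variable, up to a rounding error $1/N$, and $H_k(-1,0)$ is tight by Lemma~\ref{lem:base}. So every subsequence has a further subsequence converging to a continuous limit $\hat H$. By Skorokhod's representation we may treat this convergence as almost sure.

Fix $\lambda_0<0$, $\lambda>\lambda_0$ and $\mu\ge0$. Apply Lemma~\ref{lem:hopf} conditionally on $B=A_{n(\lambda_0)}$, with $m$ a constant multiple of $N=o(k)$. Since $|\Omega-\omega|\le1/D\to0$,
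\[
H_k(\lambda,\mu)=\max_{0\le t\le1}\{u_k(t)+(\lambda-\lambda_0)\omega(t)+\mu t\}+o_P(1),
\]
where $u_k(t)=\inf_{\nu\ge0}\{H_k(\lambda_0,\nu)-t\nu\}$.

Define $\hat u$ from $\hat H(\lambda_0,\cdot)$ in the same way. It is finite on $[0,1)$ by Lemma~\ref{lem:base}, so the slope of $\hat H(\lambda_0,\cdot)$ tends to $1$. By convexity, for $t\le1-\delta$ and large $k$ the infima can be taken over one bounded interval. Thus $u_k\to\hat u$ uniformly on $[0,1-\delta]$. Since $u_k$ is nonincreasing, restricting the maximum to $t\le1-\delta$ lowers it by at most $(\lambda-\lambda_0)(1-\omega(1-\delta))+\mu\delta$. Letting $\delta\to0$ gives
\[
\hat H(\lambda,\mu)=\sup_{0\le t<1}\{\hat u(t)+(\lambda-\lambda_0)\omega(t)+\mu t\}.
\]
By continuity, this holds almost surely for all $\lambda\ge\lambda_0$ and $\mu\ge0$ at once. Now $\Phi_{\lambda_0}+(\lambda-\lambda_0)\omega=\Phi_\lambda$, so Lemma~\ref{lem:base} gives a coupling with
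\[
\E\sup_{\lambda\ge\lambda_0,\ \mu\ge0}|\hat H(\lambda,\mu)-H(\lambda,\mu)|\le2\gamma(\lambda_0).
\]
Letting $\lambda_0\to-\infty$ shows that $\hat H$ has the law of $H$, which proves~\eqref{eq:field}. The case $\mu=0$ is the assertion about the rank.

It remains to identify the determined fraction. Let $Q(\lambda,\mu)=(H(\lambda,\mu)-H(\lambda,0))/\mu$, and define $Q_k$ likewise from $H_k$. As $\mu\downarrow0$, $Q(\lambda,\mu)$ decreases to $T_\lambda$. Take a subsequence along which $H_k$ and the finitely many variables $f(A_{n(\lambda)})$ converge jointly, to $H$ and $\hat f_\lambda$. Convexity gives
\begin{equation}\label{eq:sandwich}
f(A_{n(\lambda)})\le Q_k(\lambda,\mu)\le\phi_{A_{n(\lambda)}}(\mu N).
\end{equation}
The first inequality yields $\hat f_\lambda\le T_\lambda$ almost surely. For $\lambda'<\lambda$, apply Lemma~\ref{lem:unpin} to $A_{n(\lambda')}$ with $y=\mu N$. The second inequality in~\eqref{eq:sandwich} and Markov's inequality give, in the limit,
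\[
\Pr(\hat f_\lambda<T_{\lambda'}-\eps)\le\Pr(\hat f_\lambda<Q(\lambda',\mu)-\eps)\le\frac{C\mu}{\eps^4(\lambda-\lambda')}.
\]
Letting $\mu\to0$ and then $\eps\to0$ shows that $\hat f_\lambda\ge T_{\lambda'}$ almost surely. As $\lambda'\uparrow\lambda$, $T_{\lambda'}$ converges to a maximizer of $\Phi_\lambda$, and this maximizer is almost surely unique. Hence $\hat f_\lambda=T_\lambda$, and the theorem follows.

\section{Proof of Theorem~\ref{thm:aval}}\label{sec:proof2}

If $\sigma=0$, the limit curve~\eqref{eq:det} is continuous and runs from $0$ to $1$. Since $f(A_n)$ is monotone in $n$, Theorem~\ref{thm:main} on a fine finite grid of values of $\lambda$ gives $S_1\to0$ in probability.

For $\sigma>0$, we show that a steep rise of $\phi_B$ becomes steeper as queries are added. Call $B$ \emph{$(\alpha,\beta,y,\eta)$-steep} if
\begin{equation}
\phi_B((1-\eta)y)\le\alpha\qquad\text{and}\qquad\phi_B((1+\eta)y)\ge\beta .
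\end{equation}

\begin{lem}\label{lem:steep}
{\it Let $0<L\le1$, $0<\eps<L/4$ and $\eta_0=L^2/300$. There is $K=K(L,\eps)$ such that the following holds for $k\ge16/\eps$. Let $B$ be $(\alpha,\beta,y,\eta_0)$-steep, with $\beta-\alpha=L$ and $0<y\le k/2$, and append queries to $B$ one at a time. With probability at least $1-\eps$, some $K$ consecutive queries take $f$ from at most $\alpha+\eps$ to at least $\beta-\eps$.}
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:steep}.
\end{IEEEproof}

Fix $\eps\in(0,1/4)$ and choose $\lambda$ with $\E T_\lambda<\eps$. Write $H(\mu)=H(\lambda,\mu)$. The one-sided slopes of this convex function at $\mu$ are maximizers of $\Phi_\lambda(t)+\mu t$. They start at $T_\lambda$ and tend to $1$. Hence every $t\in(T_\lambda,1)\setminus\mathcal T$ lies in an open interval $(H'(\mu-),H'(\mu+))$ with $\mu>0$. By Proposition~\ref{prop:limit}, these intervals have total length $1-T_\lambda$.

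Divide $[0,1]$ into $q$ closed intervals of length $L=1/q$. Call one of them \emph{good} if it is contained in $(H'(\mu-),H'(\mu+))$ for some $\mu\in(0,\mu_0)$. Choose $q$ and $\mu_0$ so large that the expected total length of the good intervals exceeds $1-2\eps$. If $[\alpha,\beta]$ is good, then for some $\mu\in(0,\mu_0)$,
\[
\frac{H(\mu)-H((1-\eta_0)\mu)}{\eta_0\mu}<\alpha,\qquad\frac{H((1+\eta_0)\mu)-H(\mu)}{\eta_0\mu}>\beta .
\]
This is an open condition on $H$. When $H_k(\lambda,\cdot)$ satisfies it, convexity shows that $A_{n(\lambda)}$ is $(\alpha,\beta,\mu N,\eta_0)$-steep. By~\eqref{eq:field}, this happens with probability at least $\Pr([\alpha,\beta]\text{ is good})-o(1)$.

Apply Lemma~\ref{lem:steep} with $\eps L$ in place of $\eps$. Given steepness, the range $[\alpha+\eps L,\beta-\eps L]$ is crossed by $K$ increments of $f$ with probability at least $1-\eps$. These ranges are disjoint, so
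\[
\liminf_{k\to\infty}\E S_{qK}\ge(1-2\eps)^2(1-\eps).
\]
Since $\eps$ is arbitrary, the theorem follows.

\section{Conclusions}\label{sec:con}

We found the limit of the ML decoding curve and of the rank for Soliton queries of any growing difficulty. All but a small fraction of the bits are learned in a window of width of order $\max\{\sqrt k,k/D\}$ around $n=k$. At difficulty $\frac12\log k+O(1)$, the curve changes from deterministic and gradual to a random sequence of avalanches.

Several questions remain. We have no closed form for the law of $T_\lambda$ when $\sigma>0$. Theorem~\ref{thm:aval} bounds the number of answers in an avalanche but does not say how the avalanche is shared among them. It would also be interesting to know what remains of the transition when answers can be wrong, since our proofs use the linear structure of noiseless answers throughout.

\appendices

\section{Proof of Lemma~\ref{lem:hopf}}\label{app:hopf}

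Adding or replacing one row changes $\ell$ by at most $1$. Suppose we append batches of random rows whose sizes are fixed or independent Poisson variables, with total mean $z$. Apply the Efron--Stein inequality given the sizes, and note that the conditional mean is $1$-Lipschitz in each size. This gives
\begin{equation}\label{eq:var}
\mathrm{Var}\,\ell\le2z .
\end{equation}

For real $x,y\ge0$, let $B_0$ be $B$ with $\Poi(x)$ queries and $\Poi(y)$ pins appended. Put
\[
h(x,y)=\E\ell(B_0),\qquad F(x,y)=\max_{0\le t\le1}\{u_B(t)+x\Omega(t)+yt\}.
\]
For integer $x$, the Efron--Stein inequality and $\E|\Poi(x)-x|\le\sqrt x$ give $\E|h_{B'}(y)-h(x,y)|\le2\sqrt x$. So it suffices to prove that $|h-F|\le Cm^{13/14}$ on $[0,m]^2$.

Let $g(B)$ be the probability that a query lies in the row space of $B$. The function $h$ is smooth, with
\[
h(0,y)=F(0,y),\qquad\partial_xh=\E g(B_0),\qquad\partial_yh=\E f(B_0).
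\]
The coordinates of a query of weight $d$ can be coupled with $d$ independent uniform coordinates so that they agree except with probability $d^2/k$.

\emph{1) Lower bound.} A query whose coordinates are all determined lies in the row space. By the coupling,~\eqref{eq:omega} and Jensen's inequality, $\partial_xh\ge\Omega(\partial_yh)-Ck^{-1/2}$. For any $t\in[0,1]$, convexity of $\Omega$ then gives
\[
\partial_xh-\Omega'(t)\,\partial_yh\ge\Omega(t)-t\Omega'(t)-Ck^{-1/2}.
\]
Integrate along the segment from $(0,y+x\Omega'(t))$ to $(x,y)$, and use $h(0,z)\ge u_B(t)+tz$. The result is
\[
h(x,y)\ge u_B(t)+x\Omega(t)+yt-Cxk^{-1/2}.
\]
Hence $h\ge F-C\sqrt m$ for $x\le m$.

\emph{2) A reverse inequality.} For $r\ge1$, write $\nabla h=(h(x,y+r)-h(x,y))/r\in[0,1]$. We claim that
\begin{equation}\label{eq:sub}
\partial_xh\le\Omega(\nabla h)+C(x+y+r)^{1/4}r^{-1/2}+Ck^{-1/2}.
\end{equation}
Let $\rho=\lceil\sqrt r\rceil$, and let $B_j$ be $B_0$ with $j$ further pins. Take independent uniform coordinates $i_1,\dots,i_d$, and suppose that $e_{i_1}+\dots+e_{i_d}$ is in the row space of $B_j$. Then either all $d$ coordinates are determined, or one of them is undetermined and becomes determined when the other $d-1$ are pinned. So this event has probability at most
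\[
\E f(B_j)^d+d\,\E[f(B_{j+d-1})-f(B_j)].
\]
By telescoping, the average of the last term over $0\le j<\rho$ is at most $d^2/\rho$. Both $f$ and $g$ are nondecreasing when rows are appended. With the coupling and~\eqref{eq:omega}, we get
\begin{equation}\label{eq:pin}
\partial_xh\le\frac1\rho\sum_{j<\rho}\E g(B_j)\le\E\,\Omega(f(B_\rho))+C\rho^{-1/2}+Ck^{-1/2}.
\end{equation}

Now append $\Poi(r)$ more pins to $B_\rho$, and let $rZ$ be the resulting increase in $\ell$. Then $\E[Z\mid B_\rho]\ge f(B_\rho)$ and $\E Z\le\nabla h+\rho/r$. By~\eqref{eq:var},
\[
\E(f(B_\rho)-\nabla h)_+\le\rho/r+\E|Z-\E Z|\le C\sqrt{x+y+r}\,/\,r .
\]
Together with~\eqref{eq:pin} and the H\"older bound in~\eqref{eq:omega}, this proves~\eqref{eq:sub}.

\emph{3) Upper bound.} Set $\delta=m^{-1/7}$, $r=\delta^2m$ and $q=\lceil m^2\rceil$. Define the smoothed maximum
\[
\tilde F(x,y)=\delta m\log\sum_{t\in\{0,1/q,\dots,1\}}\exp\frac{u_B(t)+x\Omega(t)+yt}{\delta m}.
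\]
Round a maximizer in $F$ down to the grid, and recall that $u_B$ is nonincreasing. This gives the first of the bounds
\begin{equation}\label{eq:soft}
F-Cx/m-y/m^2\le\tilde F\le F+C\delta m\log m ,
\end{equation}
and counting terms gives the second. The derivatives $\partial_x\tilde F$ and $\partial_y\tilde F$ are the means of $\Omega(t)$ and $t$ under one probability measure on the grid, and $\delta m\,\partial_y^2\tilde F$ is the variance of $t$. Hence
\[
\partial_x\tilde F\ge\Omega(\partial_y\tilde F),\qquad\nabla\tilde F\le\partial_y\tilde F+\delta .
\]

For $\kappa>0$, consider $\Psi=h-\tilde F-\delta y-\kappa x$ on $[0,m]\times[0,\infty)$. We have $h(x,y)\le h(0,y)+x\le F(x,y)+x$, so~\eqref{eq:soft} gives $\Psi\le Cx-\delta y/2$. Suppose that $\Psi$ is positive somewhere. It then attains its maximum at a point with $x>0$ and $y\le Cm/\delta$. At that point $\partial_x\Psi\ge0$ and $\nabla\Psi\le0$, so
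\[
\partial_xh\ge\Omega(\partial_y\tilde F)+\kappa,\qquad\nabla h\le\partial_y\tilde F+2\delta .
\]
Substituting in~\eqref{eq:sub} and using~\eqref{eq:omega} gives
\[
\kappa\le C\big(\delta^{1/2}+(m/\delta)^{1/4}r^{-1/2}+k^{-1/2}\big)\le Cm^{-1/14},
\]
with $C$ independent of $\kappa$. Taking $\kappa$ to be twice this bound forces $\Psi\le0$. On $[0,m]^2$ we conclude that
\[
h\le F+C\delta m\log m+\delta m+\kappa m\le F+Cm^{13/14}.
\]

\section{Proof of Lemma~\ref{lem:unpin}}\label{app:unpin}

We have $\Pr(\Poi(y)>2y/\eps)\le\eps/2$. So some choice of at most $2y/\eps$ pins, appended to $B$, determines a set $U$ of at least $(\phi_B(y)-\eps/2)k$ coordinates. Let $V$ be the space of vectors supported on $U$. The row space of $B$ meets $V$ in a subspace of codimension at most $2y/\eps$ in $V$. Appending queries never increases this codimension, and all of $U$ is determined once it is zero.

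Suppose that at least $\eps k/2$ coordinates of $U$ are currently undetermined. Three distinct random coordinates $i,j,l$ are all among them with probability at least $(\eps/4)^3$. In that case $e_i+e_j$ and $e_i+e_j+e_l$ both lie in $V$, and they cannot both lie in the row space. Since $\Omega_2,\Omega_3\ge1/6$, the next query lowers the codimension with probability at least $(\eps/4)^3/6$.

Therefore the expected number of queries until fewer than $\eps k/2$ coordinates of $U$ are undetermined is at most $Cy\eps^{-4}$. At that time $f\ge\phi_B(y)-\eps$.

\section{Proof of Lemma~\ref{lem:base}}\label{app:base}

Write $n=n(\lambda_0)\le k$ and $\Phi=\Phi_{\lambda_0}$. Define
\[
M(t)=\max_{s\le t}(-\Phi'(s))_+,\qquad\gamma(\lambda_0)=\E\int_0^1(\Phi'(t)+M(t))\,dt .
\]
The integrand is nonnegative. Take an infinite sequence of pins, and let $B_i$ be $B$ with the first $i$ of them appended.

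\emph{1) Peeling with restarts.} We visit the coordinates one at a time. A row of $B$ is \emph{active} if exactly one of its coordinates is unvisited. If there is an active row, we \emph{use} the first one and visit its remaining coordinate. Otherwise we read pins until one falls on an unvisited coordinate, use that pin, and visit that coordinate. After $j$ steps, let $R_j$ be the number of active rows and $J_j$ the number of pins read. Let $\Delta$ be the number of rows of $B$ that are never used.

The used rows and pins form a triangular basis of $\mathbb F_2^k$. In particular, $k-n+\Delta$ pins are used. An unused pin lies in the span of $B$ and the earlier pins. If $P_i$ is the number of unused pins among the first $i$, it follows that
\begin{equation}\label{eq:rank}
P_i\le\ell(B_i)\le P_i+\Delta .
\end{equation}
Pin $i+1$ is unused exactly when it falls among the coordinates visited using only $B$ and the first $i$ pins. There are $\#\{1\le j\le k:J_j\le i\}$ such coordinates. Hence $P_i-\frac1k\sum_{j=1}^k(i-J_j)_+$ is a martingale in $i$ with increments bounded by $1$. For $i=\lfloor\mu N\rfloor$, the bound~\eqref{eq:var} gives $\ell(B_i)=h_B(\mu N)+O_P(\sqrt N)$. Thus, for each $\mu\ge0$,
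\begin{equation}\label{eq:hJ}
-o_P(1)\le\frac{h_B(\mu N)}N-\frac1k\sum_{j=1}^k\Big(\mu-\frac{J_j}N\Big)_+\le\frac\Delta N+o_P(1).
\end{equation}

\emph{2) The law of the process.} Expose the weights of the rows, the pins read, and the entries of the visited columns. Given this information, the unvisited parts of the rows are independent uniform sets of known sizes. So at step $j+1$, each row other than the one being used contains the visited coordinate independently with probability $d/(k-j)$, where $d$ is its current number of unvisited coordinates.

Rows with $d\ge2$ are not used at that step, and their counts evolve as they would under a fixed order of visits. The times at which the rows become active are therefore independent. Each is distributed as the second largest coordinate of a query, or as $0$ if the query has weight one. Let $\xi_j$ be the number of rows that become active at time $j$. Conditionally on the whole sequence $(\xi_j)$, we have $R_0=\xi_0$ and
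\begin{equation}\label{eq:chain}
R_{j+1}=\mathrm{Bin}\Big((R_j-1)_+,\ 1-\frac1{k-j}\Big)+\xi_{j+1}.
\end{equation}
The increment $J_{j+1}-J_j$ is zero if $R_j>0$, and is geometric with mean $c_j=k/(k-j)$ if $R_j=0$.

Let $\pi_j$ be the probability that a given row becomes active at time $j$. Then $\pi_0=1/D$. For $1\le j<k$, put $w_i=\binom{j-1}i/\binom{k-1}i$. Then
\[
\pi_j=\sum_{d=2}^D\frac{(k-j)\binom{j-1}{d-2}}{d(d-1)\binom kd}=\frac1k\sum_{d=2}^D(w_{d-2}-w_{d-1})=\frac{1-w_{D-1}}k\le\frac1k .
\]
Summing over the times gives
\begin{equation}\label{eq:cdf}
\sum_{i=0}^j\pi_i=\frac jk+\frac1D\left(1-\binom jD\Big/\binom kD\right).
\end{equation}

\emph{3) A second moment bound.} Put $Y_j=c_jR_j$. We claim that
\begin{equation}\label{eq:moment}
\E Y_j^2\le CN^2c_j(1+\log c_j)\qquad(0\le j<k).
\end{equation}
The chain~\eqref{eq:chain} is stochastically increasing in the $\xi_j$, and $\Pr(\Poi(n)\ge n)\ge1/2$. At the cost of a factor $2$, we may therefore take the $\xi_j$ to be independent $\Poi(n\pi_j)$ variables. Then $\E R_0^2\le2N^2$, and $\E\xi_j\le1$ for $j\ge1$. With $\theta=1-1/(k-j)$ and the integer $z=(R_j-1)_+$,
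\[
\E[R_{j+1}^2\mid R_j]\le(\theta z+1)^2+\theta(1-\theta)z+1\le\theta(z^2+2z)+2\le\theta R_j^2+2 .
\]
Divide by $k-j-1$ and sum. This gives $\E R_j^2/(k-j)\le2N^2/k+2(1+\log c_j)$, which implies~\eqref{eq:moment} because $k\le N^2$.

An unused row of $B$ loses its last coordinate while it is active. Hence
\begin{equation}\label{eq:Delta}
\E\Delta\le\sum_{j<k}\frac{\E R_j}{k-j}=\int_0^1\E Y_{\lfloor tk\rfloor}\,dt .
\end{equation}
By~\eqref{eq:moment}, $\E Y_{\lfloor tk\rfloor}/N$ is at most $C\sqrt{(1-\log(1-t))/(1-t)}$, which is integrable. So $\E\Delta=O(N)$, and~\eqref{eq:rank} with $i=0$ gives $\E\ell(B)=O(N)$.

\emph{4) The diffusion limit.} Fix $t_1<1$ and consider $j\le t_1k$. The ratio of binomial coefficients in~\eqref{eq:cdf} is at most $t_1^D$, which tends to $0$. Put $U_j=\sum_{i\le j}(\xi_i-1)$. Donsker's theorem for empirical processes gives, uniformly on $[0,t_1]$,
\[
U_{\lfloor tk\rfloor}/N\Rightarrow U(t)=\sigma W(t)+a+\lambda_0t .
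\]
Let $V_j=\sum_{i\le j}c_i\xi_i-\sum_{i<j}c_i$. Summation by parts gives $V_j=c_j(U_j+1)-\sum_{i<j}(c_{i+1}-c_i)U_i$. By~\eqref{eq:Phi},
\[
\frac{V_{\lfloor tk\rfloor}}N\Rightarrow\frac{U(t)}{1-t}-\int_0^t\frac{U(s)}{(1-s)^2}\,ds=\Phi'(t).
\]

By Step 2, $Y_j-J_j-V_j$ is a martingale started at $0$, conditionally on $(\xi_j)$. Its increments have conditional variance at most $C_{t_1}(Y_j/k+\mathbf 1\{R_j=0\})$. There are $k-n+\Delta$ times $j<k$ with $R_j=0$. By Step 3 the expected total variance is $O(N)$, so by Doob's inequality the martingale is uniformly $O_P(\sqrt N)$. Thus $Z_j=Y_j-J_j$ also satisfies $Z_{\lfloor tk\rfloor}/N\Rightarrow\Phi'(t)$.

We have $Y_i\ge0$, and $J$ increases only at steps that start from $Y_i=0$. Consequently
\[
0\le J_j-\max_{i\le j}(-Z_i)_+\le\max_{i<j}(J_{i+1}-J_i)=O_P(\log k).
\]
It follows that, jointly with $U$ and locally uniformly on $[0,1)$,
\begin{equation}\label{eq:JY}
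J_{\lfloor tk\rfloor}/N\Rightarrow M(t),\qquad Y_{\lfloor tk\rfloor}/N\Rightarrow\Phi'(t)+M(t).
\end{equation}

\emph{5) Conclusion.} For each $t<1$, the variables $Y_{\lfloor tk\rfloor}/N$ are uniformly integrable by~\eqref{eq:moment}. Dominated convergence in~\eqref{eq:Delta} now shows that $\gamma(\lambda_0)<\infty$ and $\limsup\E\Delta/N\le\gamma(\lambda_0)$. Next,
\[
\Phi'(t)+M(t)=\max\Big\{\Phi'(t),\ \max_{s\le t}\big(\Phi'(t)-\Phi'(s)\big)\Big\},\qquad\Phi'(t)=\Phi_0'(t)+\lambda_0\log\frac1{1-t}.
\]
Since $\Phi_0'$ is continuous on $[0,1)$, the first expression decreases to $0$ as $\lambda_0\to-\infty$, for each $t\in(0,1)$. Hence $\gamma(\lambda_0)\to0$.

Pass to a further subsequence along which $h_B(\cdot\,N)/N$, $\Delta/N$ and the processes of Step 4 converge jointly. The limit $\hat\Delta$ of $\Delta/N$ has mean at most $\gamma(\lambda_0)$. By~\eqref{eq:hJ} and~\eqref{eq:JY}, almost surely
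\[
0\le\hat h(\mu)-\int_0^1(\mu-M(s))_+\,ds\le\hat\Delta\qquad\text{for all }\mu\ge0 .
\]
Because $M$ is nonnegative and nondecreasing, the minimum over $\mu\ge0$ of $\int_0^1(\mu-M)_+-t\mu$ is $-\int_0^tM$, attained at $\mu=M(t)$. Therefore, for all $t<1$,
\[
0\le\hat u(t)+\int_0^tM\le\hat\Delta,\qquad0\le\Phi(t)+\int_0^tM\le\int_0^1(\Phi'+M).
\]
Subtracting and taking expectations proves the lemma.

\section{Proof of Lemma~\ref{lem:steep}}\label{app:steep}

We apply Lemma~\ref{lem:hopf} at geometrically decreasing scales. Let $y_0\ge32/L$ be a large constant, to be chosen below.

\emph{1) One step.} Suppose that $B$ is $(\alpha,\beta,y,\eta)$-steep, with $\beta-\alpha\ge L/2$, $\eta\le\eta_0$ and $y_0\le y\le k/2$. Let $x=\lfloor Ly/16\rfloor\ge Ly/32$, and let $B'$ be $B$ with $x$ queries appended. Put
\[
v=u_B+x\Omega,\qquad F(z)=\max_{0\le t\le1}\{v(t)+zt\}.
\]

For $t\in[\alpha,\beta]$, the infimum defining $u_B(t)$ is attained in $[(1-\eta)y,(1+\eta)y]$. So $u_B(t)+yt$ is $\eta y$-Lipschitz on $[\alpha,\beta]$. It follows that $u_B$ exceeds its chord over this interval by at most $2\eta y(t-\alpha)(\beta-t)/(\beta-\alpha)$. Since $\Omega''\ge1$, the function $x\Omega$ lies below its chord by at least $x(t-\alpha)(\beta-t)/2$. We have
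\[
\frac{2\eta y}{\beta-\alpha}\le\frac{Ly}{75}<\frac x2 ,
\]
so $v$ is strictly below its chord on $(\alpha,\beta)$. Thus $v(t)+zt$ has no maximizer in $(\alpha,\beta)$, for any real $z$.

By continuity, there is a real $y'$ for which the maxima of $v(t)+y't$ over $[0,\alpha]$ and over $[\beta,1]$ are equal. Let $s\le\alpha$ and $s'\ge\beta$ attain them. Both are global maximizers. Hence $-y'$ is at least the chord slope of $v$ over $[s,\beta]$, and at most its chord slope over $[\alpha,s']$. The chord slope of $\Omega$ is at least $\Omega(\beta)/\beta\ge\beta/2\ge L/4$ over the first interval, and at most $2/L$ over the second. By concavity of $u_B$,
\[
(1-\eta)y-2x/L\le y'\le(1+\eta)y-xL/4 .
\]
In particular,
\begin{equation}\label{eq:geo}
y/2\le y'\le(1-L^2/256)\,y .
\end{equation}

Set $\eta'=y^{-1/42}$ and $w=\eta'y'$. Evaluating at $s$ and at $s'$ gives
\[
F(y')-F(y'-w)\le\alpha w,\qquad F(y'+w)-F(y')\ge\beta w .
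\]
Apply Lemma~\ref{lem:hopf} with $m=2y$, and then Markov's inequality. With probability at least $1-C\eta'$, we have $|h_{B'}-F|\le y^{20/21}$ at the three points $y'$ and $y'\pm w$. Since $2y^{20/21}/w\le4\eta'$, convexity of $h_{B'}$ then gives
\[
\phi_{B'}(y'-w)\le\alpha+4\eta',\qquad\phi_{B'}(y'+w)\ge\beta-4\eta' .
\]
That is, $B'$ is $(\alpha+4\eta',\beta-4\eta',y',\eta')$-steep.

\emph{2) Iteration.} Starting from the matrix in the lemma, repeat this step with fresh queries until it fails or $y<y_0$. By~\eqref{eq:geo}, the values of $\eta'$ along any run sum to at most $C_Ly_0^{-1/42}$. Choose $y_0=y_0(L,\eps)$ so large that every $\eta'$ is at most $\eta_0$, each endpoint moves by at most $\eps/2$ in total, and the conditional failure probabilities sum to at most $\eps/2$. The interval then keeps length at least $L/2$, so the hypotheses of Step 1 continue to hold.

With probability at least $1-\eps/2$, we therefore reach, at a stopping time, a matrix $B^*$ with
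\[
f(B^*)=\phi_{B^*}(0)\le\alpha+\eps/2,\qquad\phi_{B^*}(2y_0)\ge\beta-\eps/2 ,
\]
where $\alpha$ and $\beta$ are the original endpoints. By Lemma~\ref{lem:unpin} and Markov's inequality, the next $K=\lceil Cy_0\eps^{-5}\rceil$ queries raise $f$ to at least $\beta-\eps$ with probability at least $1-\eps/2$. This proves the lemma.

\end{document}
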